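\documentclass[12pt,reqno,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=2.5cm]{geometry}
\usepackage[british]{babel}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title[Periodic output feedback for the Cahn-Hilliard equation]
{On global stabilisation of the Cahn-Hilliard equation by linear output feedback with periodic gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

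\begin{abstract}
We study the stabilisation of the cubic Cahn-Hilliard equation with time-independent forcing, in up to three dimensions, by a linear memoryless output feedback with periodic gains. The sensor and actuator profiles are the constant function, one Neumann eigenfunction, and finitely many further measures. The targets are the trajectories that converge to a finite set of steady states compatible with these profiles. We prove that global exponential stabilisation faster than a prescribed rate is possible if and only if each of these states satisfies a Hautus condition and shares its measurements with no other steady state. On domains with simple Neumann spectrum, and for generic forcing and mass, it follows that three profiles, one of them a Dirac measure at a generic point, stabilise all trajectories of that mass globally and at any rate, however small the interface parameter is. The gains are obtained by limiting arguments and are not explicit.
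\end{abstract}

\maketitle

\begin{quote}
\footnotesize
\textbf{Keywords:}
Cahn-Hilliard equation, global exponential stabilisation, periodic output feedback, pointwise control, trajectory tracking
\end{quote}

\section{Introduction}

The Cahn-Hilliard equation describes the separation of a mixture into two phases. For a small interface parameter $\nu$, the mixed state in $d$ dimensions has of the order of $\nu^{-d/2}$ unstable modes, and the standard globally stabilising feedback laws use at least as many sensors and actuators. We show that three are generically enough when the gains may vary periodically. The feedback remains linear and uses only the current measurements.

\subsection{Related work}
Azouani and Titi~\cite{AT} stabilised dissipative equations by feeding back a sufficiently fine interpolant of the error. For Cahn-Hilliard systems, Barbu et al.~\cite{BCGM} obtained local stabilisation by a Riccati feedback, and Azmi et al.~\cite{AFR} semiglobal stabilisation by oblique projections. Our starting point is the work of Egger, Fritz, Kunisch and Rodrigues~\cite{EFKR}. They proved global exponential stabilisation to trajectories by a static linear feedback, which may be pointwise, under a spectral condition that requires a rank of order at least $\nu^{-d/2}$.

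Hern\'andez-Santamar\'ia et al.~\cite{HMT} showed that $2d+1$ Fourier modes give global approximate controllability on the torus, for all values of the parameters. Their controls are open-loop and depend on the full initial state. Lhachemi and Prieur~\cite{LP} obtained global output feedback stabilisation of one-dimensional reaction-diffusion equations with sector-bounded nonlinearity by means of an observer. The question of what time-varying gains can achieve without an observer was raised by Brockett~\cite{Bro} for finite-dimensional linear systems; see Leonov~\cite{Leo} and Moreau and Aeyels~\cite{MA}. We are not aware of an earlier global result for the Cahn-Hilliard equation with a linear memoryless feedback whose rank is independent of the number of unstable modes.

Our proofs borrow four ideas. Enlarging the available operations by fast limits goes back to Jurdjevic and Kupka~\cite{JK} and Agrachev and Sarychev~\cite{AS}. A uniform source was used to raise a nonlinear diffusivity by Coron et al.~\cite{CDDM}. Our local step imitates generalised sampled-data hold functions~\cite{Kab,TZZ}. Counting the dimensions removed by generic samples is familiar from observability theory~\cite{Aey}. The difficulty here is that one linear law has to handle all initial states at once.

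\subsection{Problem setting}
We consider the closed-loop system
\begin{alignat}{2}
\partial_t y+\nu\Delta^2y-\Delta\varphi(y)&=h-\cF(t)(y-y_r)\qquad&&\text{in }\Omega,\ t>0,\label{eq:ch1}\\
\partial_ny=\partial_n\Delta y&=0&&\text{on }\partial\Omega,\ t>0.\label{eq:ch2}
\end{alignat}
The \emph{target} $y_r$ solves the same problem with $\cF=0$, and a \emph{steady state} is a time-independent target. The feedback has the form
\begin{equation}\label{eq:fb}
\cF(t)z=\sum_{i,j=1}^N\beta_{ij}(t)\,\langle\Phi_j,z\rangle\,\Phi_i .
\end{equation}
The \emph{profiles} $\Phi_i$ serve as both sensors and actuators, and $\cC z=(\langle\Phi_j,z\rangle)_{j=1}^N$ is the vector of measurements. A \emph{gain} is a piecewise constant matrix function $\beta$ with finitely many jumps on bounded intervals. No symmetry or sign condition is imposed on it.

\subsection{Notation and main results}
Let $\Delta$ be the Neumann Laplacian and let $X^s$ be the associated Hilbert scale, with norm $\|(1-\Delta)^{s/2}z\|$, where $\|\cdot\|$ is the norm of $L^2(\Omega)$. We set $X=X^2$ and write $B_\delta$ for the open ball of radius $\delta$ around zero in $X$. The mean of $z$ is $\bar z$, and $X_0=\{z\in X:\bar z=0\}$. On functions with zero mean we use $\cN=(-\Delta)^{-1}$ and the inner product $(w,w')_{-1}=\langle w,\cN w'\rangle$. Solutions are mild solutions in $C([0,\infty);X)$. They exist and are unique for all initial values in $X$, by Lemma~\ref{lem:wp}. The following assumption is in force throughout.

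\begin{assumption}\label{ass}
$\Omega\subset\R^d$, $d\le3$, is a bounded domain that is convex or of class $C^2$. Further, $\nu>0$, $\varphi(y)=y^3-y$, and $h\in L^2(\Omega)$ is independent of time with $\bar h=0$. The profiles are finite signed measures on $\overline\Omega$, with $\Phi_1=1$ and $\Phi_2=\psi$, where $-\Delta\psi=\mu\psi$, $\mu>0$ and $\|\psi\|=1$.
\end{assumption}

Then $X=\{z\in H^2(\Omega):\partial_nz=0\}$ is an algebra of continuous functions. We call a steady state $y_*$ \emph{compatible} if it is constant, or if
\begin{equation}\label{eq:comp}
\cC(y_*-\bar y_*)\ne0\quad\text{and}\quad\langle y_*,e\rangle=0\ \text{ for every eigenfunction $e$ of $\Delta$ with }\cC e=0 .
\end{equation}
With $a=\varphi'(y_*)$, the linearisation at $y_*$ and its adjoint are $Az=\nu\Delta^2z-\Delta(az)$ and $A^*z=\nu\Delta^2z-a\Delta z$, with domain $X^4$. Their spectra are real and discrete. For $\gamma>0$ we consider two conditions on $y_*$:
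\begin{enumerate}[label=(H\arabic*)]
\item No eigenfunction $e$ of $A$ or of $A^*$ with eigenvalue $\sigma\le\gamma$ satisfies $\cC e=0$.
\item No steady state $y\ne y_*$ satisfies $\cC y=\cC y_*$.
\end{enumerate}

\begin{theorem}\label{thm:1}
Let Assumption~\ref{ass} hold, let $\cE$ be a finite set of compatible steady states, and let $\gamma>0$. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every $y_*\in\cE$ satisfies \textup{(H1)} and \textup{(H2)}.
\item There are $\gamma'>\gamma$ and a periodic gain with the following property. For every target $y_r$ that converges in $X$ to an element of $\cE$, there is $C$ such that all solutions of \eqref{eq:ch1}--\eqref{eq:fb} satisfy
\begin{equation}\label{eq:est}
\|y(t)-y_r(t)\|\le Ce^{-\gamma'(t-s)}\|y(s)-y_r(s)\|,\qquad t\ge s\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}

Neither condition involves the number of unstable modes. This leads to our second result, in which a residual set is one with meagre complement.

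\begin{theorem}\label{thm:2}
Let $\Omega,\nu,\varphi,\psi$ be as in Assumption~\ref{ass}, and let the Neumann eigenvalues of $\Omega$ be simple. There is a residual set of pairs $(h,M)\in\{h\in L^2(\Omega):\bar h=0\}\times\R$, and for each of them a residual set of points $x_0\in\Omega$, such that the following holds for the three profiles
\[
\Phi_1=1,\qquad\Phi_2=\psi,\qquad\Phi_3=\delta_{x_0}.
\]
For every $\gamma'>0$ there is one periodic gain such that \eqref{eq:est} holds for all targets with mean $M$ and all solutions $y$. The constant $C$ depends on the target only through $\sup_t\|y_r(t)\|_X$.
\end{theorem}

\begin{remark}
Condition (H2) is necessary for every controller, even a nonlinear or dynamic one, that stays idle while the measured error vanishes. For $h=0$ and non-constant $y_*$, it implies the first condition in \eqref{eq:comp}, because constants are steady states. The second condition is void if no Neumann eigenfunction has $\cC e=0$. Any steady state that is itself one of the profiles is compatible. The hypothesis on $\Omega$ in Theorem~\ref{thm:2} holds for intervals, and for boxes whose inverse squared side lengths are rationally independent.

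The small rank has a price. In contrast to \cite{EFKR}, our gains are not explicit, the transients may be very large, and the forcing may not depend on time. We do not treat discretisations.
\end{remark}

\subsection{Outline of the manuscript}
Theorem~\ref{thm:1} is proved in Section~\ref{sec:proof}. The mean of the error is conserved, so it can store a measurement. When this mean is amplified, the cubic term becomes a strong diffusion whose strength is the square of the stored number. We use these two effects to map any compact set into a small neighbourhood of the target, where a locally stabilising gain takes over. Section~\ref{sec:construction} contains the proof of Theorem~\ref{thm:2}, an unforced example, and a comparison with constant gains.

\section{Proof of Theorem~\ref{thm:1}}\label{sec:proof}

The error $z=y-y_r$ satisfies the boundary conditions \eqref{eq:ch2} and
\begin{equation}\label{eq:z}
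\partial_tz+\nu\Delta^2z=\Delta\big(\varphi(y_r+z)-\varphi(y_r)\big)-\cF(t)z .
\end{equation}
Below, Gr\"onwall's inequality includes its weakly singular form \cite[Lemma~7.1.1]{Hen}.

\subsection{Well-posedness and a priori estimates}
We use the Gagliardo-Nirenberg inequalities
\begin{equation}\label{eq:gn}
\|z\|_{L^\infty}+\|\nabla z\|_{L^3}\le C\|z\|^{1/4}\|z\|_X^{3/4},\qquad
\|\varphi(z)\|_X\le C(1+\|z\|_{L^\infty}^2)\|z\|_X .
\end{equation}
By the spectral theorem and duality, for bounded $t>0$ and measures $b$ of total variation one,
\begin{equation}\label{eq:smooth}
\|e^{-t\nu\Delta^2}\|_{X^r\to X^{r+s}}\le Ct^{-s/4},\qquad
\|e^{-t\nu\Delta^2}b\|_{X^s}\le Ct^{-(3+2s)/8},\qquad s\ge0 .
\end{equation}
The energy is $E(y)=\int_\Omega\frac\nu2|\nabla y|^2+\frac14(y^2-1)^2-y\,\cN h\,dx$. Without feedback it satisfies $\frac d{dt}E(y)=-\|\partial_ty\|_{-1}^2$.

\begin{lemma}\label{lem:wp}
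For every gain, every $y_r\in C([0,\infty);X)$ and every $y(0)\in X$, problem \eqref{eq:ch1}--\eqref{eq:fb} has a unique solution $y\in C([0,\infty);X)$. On bounded time intervals it depends continuously on $y(0)$ and $y_r$.
\end{lemma}

\begin{proof}
Local existence, uniqueness and continuous dependence follow from \eqref{eq:smooth} by the contraction principle. It remains to bound $\|y\|_X$ on a bounded interval of existence. Testing with $y$ gives
\[
\tfrac12\tfrac d{dt}\|y\|^2+\nu\|\Delta y\|^2\le\|\nabla y\|^2+C(1+\|y\|_{L^\infty}^2).
\]
By \eqref{eq:gn}, we obtain $y\in L^\infty(L^2)\cap L^2(X)$ and hence $y\in L^{8/3}(L^\infty)$. Let
\[
\zeta(t)=-\int_0^te^{-(t-s)\nu\Delta^2}\cF(s)(y-y_r)(s)\,ds,\qquad\rho=\|\zeta\|_{L^\infty}+\|\nabla\zeta\|_{L^3}.
\]
By \eqref{eq:gn}--\eqref{eq:smooth}, $\rho$ and $\|\zeta\|_{L^4}$ are bounded by the convolutions of a function in $L^{8/3}$ with $t^{-3/4}$ and $t^{-9/16}$, respectively. The Hardy-Littlewood-Sobolev inequality gives $\rho\in L^8$, and H\"older's inequality gives $\zeta\in L^\infty(L^4)$.

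The function $u=y-\zeta$ lies locally in $H^1(L^2)\cap L^2(X^4)$. It solves $\partial_tu=\Delta(E'(u)+q)$ with $q=\varphi(u+\zeta)-\varphi(u)$, and
\[
|\nabla q|\le C(|u\zeta|+\zeta^2)|\nabla u|+C(1+u^2+\zeta^2)|\nabla\zeta| .
\]
Since $H^1\subset L^6$, it follows that
\[
\tfrac d{dt}E(u)\le\tfrac14\|\nabla q\|^2\le C\big(1+\rho^6+\rho^2\|u\|_{L^\infty}^2\big)\big(1+\|u\|_{H^1}^2\big).
\]
The first bracket is integrable, because $\rho^2\in L^4$ and $\|u\|_{L^\infty}^2\in L^{4/3}$. Thus $u\in L^\infty(H^1)$ and $y\in L^\infty(L^4)$, so that $\|\varphi(y)\|\le C(1+\|y\|_{L^\infty})$. Variation of constants now yields
\[
\|y(t)\|_{L^\infty}\le C+C\int_0^t(t-s)^{-7/8}\big(1+\|y(s)\|_{L^\infty}\big)\,ds .
\]
Hence $y$ is bounded. The second inequality in \eqref{eq:gn} and one more application of Gr\"onwall's inequality bound $\|y\|_X$.
\end{proof}

Set $p=y-\bar y$. Testing \eqref{eq:ch1} with $\cN p$ and using $((\bar y+p)^3-\bar y^3)p\ge p^4/4$, we find
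\begin{equation}\label{eq:hm1}
\tfrac d{dt}\|p\|_{-1}^2+2\nu\|\nabla p\|^2+\tfrac14\|p\|_{L^4}^4\le C-2\langle\cF z,\cN p\rangle ,
\end{equation}
where $C$ depends only on $\Omega$ and $h$.

\begin{lemma}\label{lem:apriori}
The following estimates hold with constants independent of $y(0)$ and of $k\ge0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\|y_r\|_X\le R$ and $\cF$ is the sum of a non-negative operator and a feedback with $|\beta|\le R$, then $\|z(t)\|\le e^{C_R(t-s)}\|z(s)\|$ for $t\ge s$.
\item If $\cF z=k\bar z$, then $\|p(t_0)\|_{H^1}\le C$ for some $t_0\in[1/2,1]$.
\item If $\cF=0$ and $|\bar y|\le R$, then $\|y(t)\|_{X^{5/2}}\le C_R$ for $t\ge3/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As in \cite[Section~2]{EFKR}, Young's inequality gives
\[
-\nabla\big(\varphi(y)-\varphi(y_r)\big)\cdot\nabla z\le|\nabla z|^2+\tfrac34|\nabla y_r|^2z^2+3|y_r|\,|\nabla y_r|\,|z|\,|\nabla z| .
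\]
The integral of the right-hand side is at most $C_R\|z\|_{H^1}^2$, since $X\subset W^{1,6}$. Also $-\langle\cF z,z\rangle\le C_R\|z\|_{L^\infty}^2$. We test \eqref{eq:z} with $z$ and absorb both terms by interpolation.

(ii) The last term of \eqref{eq:hm1} vanishes, and $\|p\|_{L^4}^4\ge c\|p\|_{-1}^4$. Hence $\|p(1/2)\|_{-1}\le C$ for all data. Integration of \eqref{eq:hm1} over $[1/2,1]$ gives the claim.

(iii) By (ii) and the decay of $E$, the solution is bounded in $H^1$ for $t\ge1$, so $\varphi(y)$ is bounded in $L^2$. Variation of constants bounds $y$ in $L^\infty$ for $t\ge5/4$. Then $\varphi(y)$ is bounded in $X^1=H^1$, and a second application gives the bound in $X^{5/2}$.
\end{proof}

\subsection{Attainable maps}
Fix a steady state $y_*$ and take $y_r=y_*$. Every gain on an interval $[0,T]$ defines a continuous end-point map $z(0)\mapsto z(T)$ on $X$. A map is \emph{attainable} if it lies in the closure of these maps for uniform convergence on compact sets. Attainable maps are continuous, and their limits are attainable. So are their compositions, because composition is separately continuous in this topology. The semiflow $S(t)$ of \eqref{eq:z} with $\cF=0$ is attainable and conserves the mean.

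We write $z=m+\xi\psi+v$ with $m=\bar z$ and $\xi=\langle z,\psi\rangle$, identify $z$ with $(m,\xi,v)$, and set $\Pi z=v$. Likewise $y_*=(\bar y_*,\xi_*,v_*)$. The operators $\Pi$ and $e^{\theta\Delta}$ commute and are contractions on $X$. Let $g_\theta(v)=e^{\theta\Delta}(v+v_*)-v_*$.

\begin{lemma}\label{lem:basic}
The following maps are attainable:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(r,v)\mapsto(\mathsf Mr+\mathsf Q\,\cC v,\,v)$, where $r=(m,\xi)$, $\mathsf Q\in\R^{2\times N}$, $\mathsf M\in\R^{2\times2}$ and $\det\mathsf M\ge0$;
\item $H_\tau(m,\xi,v)=\big(m,\ e^{-\mu\tau m^2}(\xi+\xi_*)-\xi_*,\ g_{\tau m^2}(v)\big)$, where $\tau\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $L$ be a constant operator of the form \eqref{eq:fb} with range in $\operatorname{span}\{1,\psi\}$. It is bounded on $X$. Apply $\cF=-L/\eps$ for a time $\eps$. In the variable $\theta=t/\eps$, and as long as $z$ stays bounded,
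\[
z(\theta)=e^{-\eps\theta\nu\Delta^2}z(0)+\int_0^\theta e^{-\eps(\theta-s)\nu\Delta^2}Lz(s)\,ds+O(\eps^{1/2})\quad\text{in }X .
\]
By Gr\"onwall's inequality, $z$ does stay bounded for small $\eps$, and the end-point maps converge to $e^L$. Products of such exponentials give all maps with $\det\mathsf M>0$. The others are limits of these.

(ii) Multiply the mean by $s\ge1$, wait for a time $\tau/(3s^2)$, and divide the mean by $s$. During the waiting time, $Y=y-sm$ satisfies, in the variable $\theta=3s^2t$,
\[
\partial_\theta Y+\frac{\nu}{3s^2}\Delta^2Y-m^2\Delta Y=\Delta\Big(\frac msY^2+\frac{\varphi(Y)-\cN h}{3s^2}\Big).
\]
The left-hand side defines a contraction semigroup $U(\theta)$ on $X$, and $\|\Delta U(\theta)\|_{X\to X}$ is bounded both by $Cs\theta^{-1/2}$ and by $m^{-2}\theta^{-1}$. Using the first bound and the geometric mean of the two, we get
\[
(|m|s^{-1}+s^{-2})\,\|\Delta U(\theta)\|_{X\to X}\le Cs^{-1/2}\theta^{-3/4},\qquad0<\theta\le\tau .
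\]
A continuation argument gives $Y(\theta)=U(\theta)Y(0)+O(s^{-1/2})$ for bounded data. As $s\to\infty$, $U(\tau)Y(0)$ converges to $e^{\tau m^2\Delta}Y(0)$, uniformly for data in compact sets.
\end{proof}

\subsection{Local stabilisation}
On functions with zero mean, $A$ is self-adjoint with respect to $(\cdot,\cdot)_{-1}$, with form $\nu\|\nabla w\|^2+\langle aw,w\rangle$ and compact resolvent. Let $\Lambda$ be this operator, or $-\Delta$ on the same functions, or a finite direct sum of such operators. Let $P_\sigma$ be the orthogonal projection onto $\ker(\Lambda-\sigma)$.

\begin{lemma}\label{lem:dirichlet}
Let $I\subset(0,\infty)$ be a non-empty open interval. For a measure $b$ with zero mean, $P_\sigma b$ lies in the closed span of $\{e^{-t\Lambda}b:t\in I\}$ in $X_0$. For $c\in X_0'$, the functional $cP_\sigma$ lies in the closed span of $\{c\,e^{-t\Lambda}:t\in I\}$ in $X_0'$. For direct sums, the same holds in the product spaces.
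\end{lemma}

\begin{proof}
For $t>0$, $e^{-t\Lambda}$ maps measures into $X$, and $c(e^{-t\Lambda}b)=\sum_\sigma e^{-\sigma t}c(P_\sigma b)$ is a convergent Dirichlet series. If it vanishes on $I$, all its coefficients vanish. Both claims follow from the Hahn-Banach theorem.
\end{proof}

\begin{lemma}\label{lem:local}
Let every element of $\cE$ satisfy \textup{(H1)}. There are a gain on an interval $[0,T_1]$ and numbers $\delta>0$ and $0<\varrho<e^{-\gamma T_1}$ such that $\|z(T_1)\|_X\le\varrho\|z(0)\|_X$ whenever $\|z(0)\|_X\le\delta$ and $\sup_{[0,T_1]}\|y_r-y_*\|_X\le\delta$ for some $y_*\in\cE$.
\end{lemma}

\begin{proof}
We treat the linearised systems $\partial_tz+Az=-\cF(t)z$ for all $y_*\in\cE$ together, and omit the dependence of $A$, $a$, $P_\sigma$ and $b$ on $y_*$. A family of operators is \emph{realisable in time $t$} if it is a limit, uniformly on compact sets, of the end-point maps of gains that do not depend on $y_*$ and whose durations tend to $t$. Such families can be composed, and their times add. The maps of Lemma~\ref{lem:basic}(i) are realisable in time zero, by the same proof.

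\emph{Step 1.} Let
\begin{equation}\label{eq:b}
b=\alpha_0\Pi\Delta a+\sum\nolimits_i\alpha_i(\Phi_i-\bar\Phi_i),\qquad\alpha\in\R^{N+1}.
\end{equation}
We claim that $z\mapsto e^{-tA}(z+mb)$ is realisable in any time $t>0$. The two parts of $b$ can be applied one after the other with a vanishing delay, so we treat them separately. If $\alpha_0=0$, use $\cF z=-mb/\eps$ for a time $\eps\to0$, which conserves $m$, and then wait.

For the part with $\alpha_0\ne0$, let $D$ multiply $m$ by $\alpha_0/\eps$ and $\xi$ by $\lambda\operatorname{sign}\alpha_0$, with $\lambda>0$. Since $e^{-\eps A}1=1+\int_0^\eps e^{-sA}\Delta a\,ds$, we have in $L^2$, as $\eps\to0$,
\[
D^{-1}e^{-\eps A}Dz\to z+\alpha_0m\,\Pi\Delta a+\lambda^{-1}|\alpha_0|\,m\,\langle\Delta a,\psi\rangle\psi .
\]
Applying $e^{-tA}$ and letting $\lambda\to\infty$ proves the claim.

\emph{Step 2.} Write $w=z-\bar z$. For $\sigma\le\gamma$, $\kappa\in\R^N$ and $b$ as in \eqref{eq:b}, the family
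\begin{equation}\label{eq:rankone}
z\mapsto e^{-2A}\big(w-(\kappa\cdot\cC P_\sigma w)\,P_\sigma b\big)
\end{equation}
is realisable in time two. Indeed, Lemma~\ref{lem:dirichlet} for the direct sum over $\cE$ provides times $t_i,s_j\in(0,1)$ and weights, independent of $y_*$, such that $\sum\lambda_i\,\kappa\cdot\cC e^{-t_iA}$ approximates $\kappa\cdot\cC P_\sigma$ and $\sum\lambda_j'e^{-s_jA}b$ approximates $-e^{-2\sigma}P_\sigma b$. Set the mean to zero at time $0$. Add $\eps\lambda_i\,\kappa\cdot\cC z$ to it at the times $t_i$. At the times $2-s_j$, apply Step~1 with $\lambda_j'b/\eps$. As $\eps\to0$, the resulting map tends to
\[
z\mapsto e^{-2A}w+\Big(\sum\nolimits_i\lambda_i\,\kappa\cdot\cC e^{-t_iA}w\Big)\sum\nolimits_j\lambda_j'e^{-s_jA}b ,
\]
which approximates \eqref{eq:rankone}.

\emph{Step 3.} Fix $y_*$ and $\sigma\le\gamma$. By (H1), $\cC$ is injective on the range of $P_\sigma$. Moreover, the vectors $P_\sigma b$ span this range. Otherwise it contains some $e\ne0$ such that $\chi=\cN e$ is annihilated by all $b$ in \eqref{eq:b}. Then $\cC\chi=0$ and $\langle A1,\chi\rangle=-\langle\Delta a,\chi\rangle=0$. Together with $\langle Aw,\chi\rangle=\sigma\langle w,\chi\rangle$ for $\bar w=0$, this gives $A^*\chi=\sigma\chi$, contrary to (H1).

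Hence the bracket in \eqref{eq:rankone} can be made to remove the component of $w$ along any given eigenfunction with eigenvalue $\sigma$. For every element of $\cE$, the maps \eqref{eq:rankone} leave all eigenspaces in $X_0$ invariant. Treating the eigenspaces and the elements of $\cE$ in turn and then waiting, we realise $z\mapsto e^{-tA}(I-P)w$ in any sufficiently large time $t$, where $P=\sum_{\sigma\le\gamma}P_\sigma$. Its norm is $o(e^{-\gamma t})$. If we first apply the compact operator $e^{-A}$, the approximation holds in operator norm. So there is a gain on some $[0,T_1]$ whose linear end-point maps all have norm less than $e^{-\gamma T_1}$.

Finally, $\|\varphi(y_r+z)-\varphi(y_r)-az\|_X\le C(\|y_r-y_*\|_X+\|z\|_X)\|z\|_X$ on bounded sets. For small $\delta$, the assertion follows by variation of constants and Gr\"onwall's inequality.
\end{proof}

\subsection{Capture of compact sets}
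The main step of the proof is the following result.

\begin{proposition}\label{prop:capture}
Let $y_*$ be compatible and satisfy \textup{(H1)} and \textup{(H2)}. For every compact $K\subset X$ and every $\delta>0$, there is a gain whose end-point map sends $K$ into $B_\delta$.
\end{proposition}

It suffices to find an attainable map with this property. By Lemma~\ref{lem:basic}(i), we may assume $K\subset X_0$. We first deal with the closed set of invisible states,
\[
\cI=\{w\in X_0:\cC S(t)w=0\text{ for all }t\ge0\}.
\]
Since the nonlinearity is a polynomial map from $X$ to $L^2$, the map $(t,w)\mapsto S(t)w$ is real analytic on $(0,\infty)\times X$; see \cite[Corollary~3.4.6]{Hen}. For $w\in X_0\setminus\cI$, the output $\cC S(t)w$ therefore vanishes on no open time interval.

\begin{lemma}\label{lem:invisible}
Under \textup{(H1)} and \textup{(H2)}, for every $\rho>0$ there is $T(\rho)>0$ such that $S(t)\cI\subset B_\rho$ for $t\ge T(\rho)$.
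\end{lemma}

\begin{proof}
By Lemma~\ref{lem:apriori}(iii), $S(2)\cI$ has compact closure in $\cI$. The energy identity shows that the $\omega$-limit set of $w\in\cI$ consists of fixed points of $S$ in $\cI$. By (H2), $S(t)w\to0$. By compactness, every orbit in $\cI$ meets the ball of Lemma~\ref{lem:local} within a bounded time. Such an orbit solves \eqref{eq:z} for every gain, so from then on it decays exponentially with uniform constants.
\end{proof}

\subsection{Non-constant steady states}
Here we assume \eqref{eq:comp}. We first show that linear feedback can make the equation compute squares of measurements. For continuous $f$, let $\Sigma_f(m,\xi,v)=(m,\xi+f(m,v),v)$. Let $\cM$ be the set of those $f$ for which $\Sigma_{\lambda f}$ is attainable for all $\lambda\in\R$. This is a closed linear space, and it contains the function $m$. Conjugation with a map from Lemma~\ref{lem:basic}(i) shows that, for $c=\langle\Phi_j,\cdot\rangle$ and $\lambda\in\R$,
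\begin{equation}\label{eq:shift}
f\in\cM\quad\Longrightarrow\quad f(m+\lambda c(v),v)\in\cM .
\end{equation}

\begin{lemma}\label{lem:square}
The space $\cM$ contains all odd continuous functions of $m$, and the function $m^2+|\cC v|^2$.
\end{lemma}

\begin{proof}
Let $f\in\cM$ have the form $F(m)+G(m)c(v)$, and set
\[
f_\tau(m,v)=e^{\mu\tau m^2}f\big(m,g_{\tau m^2}(v)\big).
\]
We claim that $f_\tau\in\cM$ for all $\tau>0$. The maps $H_\tau$ form a semigroup, and $\Sigma_fH_\tau=H_\tau\Sigma_{f_\tau}$. By alternating the two types of maps, we see that $H_\eps\Sigma_{\tilde f}$ is attainable for all $\tilde f$ in the span of $\{f_\tau:0<\tau<\eps\}$. The integral of $f_\tau$ against a compactly supported measure is holomorphic for $\operatorname{Re}\tau>0$. By the Hahn-Banach theorem, the closure of the span thus contains $f_\tau$ for every $\tau>0$. Letting $\eps\to0$ proves the claim.

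For $f=m$ we obtain $me^{\mu\tau m^2}\in\cM$. By the Stone-Weierstrass theorem, $\cM$ contains all odd continuous $F(m)$. Differentiating \eqref{eq:shift} at $\lambda=0$ for odd $F\in C^1$ gives $G(m)c(v)\in\cM$ for all even continuous $G$. Choose $G=m^2e^{-\mu\tau m^2}$ and apply the claim again. Then $\cM$ contains
\[
m^2c\big(e^{\tau m^2\Delta}(v+v_*)\big)-m^2c(v_*) .
\]
The first term is $O(1/\tau)$ on bounded sets. Hence $m^2\in\cM$ if $\cC v_*\ne0$.

Otherwise $\xi_*\ne0$, by \eqref{eq:comp}. For $\lambda\ne0$, let $D$ multiply $m$ by $\operatorname{sign}\lambda$ and $\xi$ by $\tau/\lambda$. As $\tau\to0$, the map $D^{-1}H_\tau D$ tends to $\Sigma_f$ with $f=-\lambda\mu\xi_*m^2$, so again $m^2\in\cM$. Finally, \eqref{eq:shift} and $2c^2=(m+c)^2+(m-c)^2-2m^2$ give $c(v)^2\in\cM$.
\end{proof}

The map $H_\tau$ drives $y$ towards a constant. We now use the remaining actuators to move the centre of this contraction to $y_*$.

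\begin{lemma}\label{lem:contract}
There is an attainable map that sends $(m,\xi,v)$ to $(0,0,e^{m^2\Delta}v)$ whenever $m\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $b=\Pi\Phi_i$, which is a linear combination of the profiles. Apply $\cF z=-\xi b/\eps$ on $[0,\eps]$. This conserves the mean. We claim that, as $\eps\to0$ and uniformly for data in compact sets,
\begin{equation}\label{eq:inject}
z(\eps)\to z(0)+\xi(0)b\ \text{ in }X^{-4},\qquad\text{and}\qquad z(\eps)\to z(0)\ \text{ in }X\ \text{ if }\xi(0)=0 .
\end{equation}
Consider an interval $[0,t]\subset[0,\eps]$ on which $|\xi-\xi(0)|\le1$. By \eqref{eq:gn}, $\|\cN p\|_{L^\infty}\le C\|p\|_{-1}^{1/4}\|p\|_{L^4}^{3/4}$. For any $\eta>0$, the last term of \eqref{eq:hm1} is therefore at most
\[
\eps^{-1}\big(\eta\|p\|_{L^4}+C_\eta\|p\|_{-1}\big)\le\tfrac18\|p\|_{L^4}^4+C(\eta/\eps)^{4/3}+\eps^{-1}\big(\|p\|_{-1}^2+C_\eta^2\big).
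\]
The inequalities of Gr\"onwall and H\"older give
\[
\int_0^t\|p\|_{L^4}^4\,ds\le C\eta^{4/3}\eps^{-1/3}+C_\eta',\qquad
\int_0^t\|p\|_{L^4}^3\,ds\le C\eta+C_\eta''\eps^{1/4}.
\]
The drift $-\nu\Delta^2y+\Delta\varphi(y)+h$ is bounded in $X^{-4}$ by $C(1+\|p\|_{L^4}^3)$. Since $\eta$ is arbitrary, its time integral tends to zero. As $\langle b,\psi\rangle=0$, we get $\xi=\xi(0)+o(1)$. So we may take $t=\eps$, and the first limit follows.

If $\xi(0)=0$, then $|\xi(t)|\le Ct$ as long as $z$ is bounded in $X$. The source is then a uniformly bounded measure, and \eqref{eq:smooth} gives $z(t)=e^{-t\nu\Delta^2}z(0)+O(\eps^{1/8})$ in $X$. This proves the second limit.

\emph{Step 2.} Let $F$ be odd, continuous and zero near the origin, and let $\tau>0$. Replace $\xi$ by $F(m)$, which is possible by Lemmas~\ref{lem:basic} and~\ref{lem:square}. Then apply Step~1, then $H_\tau$, and set $\xi$ to zero. In the limit $\eps\to0$ we attain
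\[
(m,\xi,v)\mapsto\big(m,\ 0,\ g_{\tau m^2}(v)+F(m)e^{\tau m^2\Delta}b\big).
\]
Near $m=0$, this follows from the second limit in \eqref{eq:inject}. Away from $m=0$ it follows from the first, because $e^{\tau m^2\Delta}:X^{-4}\to X$ is uniformly bounded there. Composing $H_{1-\tau_1}$ with such maps and then removing the mean, we attain $g_{m^2}(v)+W(m)$ for every finite sum
\[
W(m)=\sum\nolimits_jF_j(m)\,e^{\tau_jm^2\Delta}\Pi\Phi_{i_j},\qquad1>\tau_1>\tau_2>\dots>0,
\]
with functions $F_j$ of the above type.

\emph{Step 3.} Let $P_\sigma$ be the eigenprojections of $-\Delta$. The second condition in \eqref{eq:comp} implies that $P_\sigma v_*$ lies in the span of the vectors $P_\sigma\Pi\Phi_i$. The function
\[
W_*(m)=\operatorname{sign}(m)\,\big(v_*-e^{m^2\Delta}v_*\big)
\]
is odd and continuous with values in $X$. For each $m>0$, Lemma~\ref{lem:dirichlet} shows that $W_*(m)$ lies in the closed span of the vectors $e^{\tau m^2\Delta}\Pi\Phi_i$ with $0<\tau<1$. By a partition of unity in $m$, the sums $W$ approximate $W_*$ uniformly on bounded intervals. Since $g_{m^2}(v)+W_*(m)=e^{m^2\Delta}v$ for $m\ge0$, the proof is complete.
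\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:capture} for non-constant $y_*$]
Let $T=T(\delta)$ and $Q(z)=\xi^2+|\cC v|^2$. On $X_0$, the function $Q$ vanishes exactly where $\cC$ does. The set $K_1=\{w\in K:\|S(T)w\|_X\ge\delta\}$ is compact and disjoint from $\cI$. Hence there are finitely many times $t_i\in(0,T)$ such that
\[
q(w)=\sum\nolimits_iQ(S(t_i)w)
\]
has a positive lower bound on $K_1$.

Conjugating the maps of Lemma~\ref{lem:square} with the rotation $(m,\xi)\mapsto(\xi,-m)$, we see that adding $\eps Q(z)$ to the mean is attainable. Start by removing the mean, perform this addition at the times $t_i$, and multiply the mean by $j/\eps$ at time $T$. As $\eps\to0$, we attain a map that sends $w\in X_0$ to $jq(w)+S(T)w$. By Lemma~\ref{lem:contract}, we can thus send $w$ to $e^{j^2q(w)^2\Delta}\Pi S(T)w$. For large $j$ this lies in $B_\delta$ for all $w\in K_1$. For $w\in K\setminus K_1$ it does so because $\Pi$ and $e^{\theta\Delta}$ are contractions.
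\end{proof}

\subsection{Constant steady states}
For $y_*=0$ all attainable maps are odd, so squares cannot be computed. We store two samples instead, and contract unless both vanish. Each round imposes two equations on the remaining states and introduces one free parameter, so it lowers their dimension by one. Here $\dim$ is the Hausdorff dimension, and $\dim\emptyset=-\infty$. A set of negative dimension is thus empty.

\begin{lemma}\label{lem:slice}
Let $O\subset\R^n$ be open and connected, let $f:O\times X\to\R$ be real analytic, and let $D\subset X$ have finite dimension. If $f(\cdot,w)\not\equiv0$ for all $w\in D$, then
\[
\dim\{w\in D:f(\alpha,w)=0\}\le\dim D-1\qquad\text{for almost every }\alpha\in O .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the zero set of $f$ in $O\times D$. At each point of $Z$, some partial derivative $\tilde f$ of $f$ with respect to $\alpha$, possibly of order zero, satisfies $\tilde f=0$ and $\partial_{\alpha_i}\tilde f\ne0$ for some $i$. By the implicit function theorem and separability, $Z$ is covered by countably many Lipschitz graphs over subsets of $\R^{n-1}\times D$. Hence $\dim Z\le\dim D+n-1$. For $s>\dim Z$ and $s\ge n$, Eilenberg's inequality \cite[2.10.25]{Fed} shows that almost every slice of $Z$ has zero Hausdorff measure of dimension $s-n$. If $\dim D<1$, we take $s=n$ and find that almost every slice is empty.
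\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:capture} for constant $y_*$]
\emph{Step 1.} Let $0<t_1<t_2$, $\kappa_1,\kappa_2\in\R^N$, and $f_i(w)=\kappa_i\cdot\cC S(t_i)w$. Remove the mean at time zero, and add $\eps\kappa_1\cdot\cC z$ to it at time $t_1$. At time $t_2$, replace $\xi$ by $\pm\kappa_2\cdot\cC z$, with a sign allowed by Lemma~\ref{lem:basic}(i), and divide the mean by $\eps$. As $\eps\to0$, we attain a map that sends $w\in X_0$ to $(f_1(w),\pm f_2(w),\Pi S(t_2)w)$.

Next apply $H_j$, the rotation $(m,\xi)\mapsto(\xi,-m)$, again $H_j$, and $\Pi$. Since $\xi_*=0$ and $v_*=0$, the result is
\[
R_j(w)=e^{\theta_j(w)\Delta}\Pi S(t_2)w,\qquad\theta_j=jf_1^2+jf_2^2\,e^{-2\mu jf_1^2}.
\]
For compact $K\subset X_0$, define the compact sets
\[
Z=\{w\in K:f_1(w)=f_2(w)=0\},\qquad K'=\{0\}\cup\{e^{\theta\Delta}\Pi S(t_2)w:w\in Z,\ \theta\ge0\}.
\]
Every neighbourhood of $K'$ contains $R_j(K)$ for large $j$. Indeed, let $w_j\to w$ in $K$ and $\theta_j(w_j)\to\theta\in[0,\infty]$ along a subsequence. If $\theta=\infty$, then $R_j(w_j)\to0$. Otherwise $jf_1(w_j)^2$ is bounded, and hence so is $jf_2(w_j)^2$. Then $w\in Z$, and $R_j(w_j)$ converges to a point of $K'$.

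Call a compact set \emph{capturable} if an attainable map sends it into $B_\delta$. We have shown that $K$ is capturable if $K'$ is.

\emph{Step 2.} We prove by induction on $n\ge0$ that there is $\rho_n>0$ such that every compact $K\subset X_0$ with $\dim(K\setminus B_{\rho_n})<n$ is capturable. For $n=0$, take $\rho_0=\delta$.

Given $\rho_n$, let $T=T(\rho_n)$, and choose $\rho_{n+1}$ such that $S(t)B_{\rho_{n+1}}\subset B_{\rho_n}$ for $t\le T+2$. Suppose that $\dim(K\setminus B_{\rho_{n+1}})<n+1$, and set $D=K\setminus(B_{\rho_{n+1}}\cup\cI)$. Apply Lemma~\ref{lem:slice} twice, with $\alpha=(t,\kappa)$. This gives $t_1\in(T,T+1)$, $t_2\in(T+1,T+2)$ and $\kappa_1,\kappa_2$ such that $\dim(Z\cap D)<n-1$.

By the choice of $T$ and $\rho_{n+1}$, the points of $Z\setminus D$ contribute to $K'$ only inside $B_{\rho_n}$. The map $(\theta,w)\mapsto e^{\theta\Delta}\Pi S(t_2)w$ is locally Lipschitz on $(0,\infty)\times X$ and on $\{0\}\times X$. Hence $\dim(K'\setminus B_{\rho_n})<n$. So $K'$ is capturable, and therefore $K$ is.

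\emph{Step 3.} By Lemma~\ref{lem:apriori}(iii), $S$ has a compact global attractor in $X_0$. The map $S(1)$ is of class $C^1$, and its derivative is compact by \eqref{eq:smooth}. Compact invariant sets of such maps have finite dimension \cite{Man}. By Step~2, an attainable map sends the attractor, and hence a neighbourhood of it, into $B_\delta$. For large $t$, this neighbourhood contains $S(t)K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}\label{sec:end}
Assume (b) and take $y_r=y_*\in\cE$. A steady state with the same measurements solves the closed-loop system, so \eqref{eq:est} implies (H2). Differentiation at $z(0)=0$ transfers \eqref{eq:est} to the linearised system. If $Ae=\sigma e$ and $\cC e=0$, this system has the solution $e^{-\sigma t}e$. If $A^*e=\sigma e$ and $\cC e=0$, its solutions satisfy $\langle z(t),e\rangle=e^{-\sigma t}\langle z(0),e\rangle$. In both cases $\sigma\ge\gamma'>\gamma$, which gives (H1).

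Now assume (a), and write $\cE=\{y_*^1,\dots,y_*^n\}$. Since the spectra are discrete, (H1) persists for a slightly larger $\gamma$. It therefore suffices to prove \eqref{eq:est} with the rate $\gamma$. By Lemma~\ref{lem:apriori}(iii), all targets in question lie in one bounded subset of $X^{5/2}$ for $t\ge3/2$.

\emph{The gain.} We measure time from the start of a period. The period consists of blocks $[t_l,t_{l+1}]$, $l=1,\dots,n$, with $t_1=0$ and $t_{n+1}=T$. Block $l$ has three stages:
\begin{enumerate}[label=(\arabic*)]
\item $\cF z=k\bar z$ for one unit of time, followed by $\cF=0$ for two units;
\item a gain $\beta^l$ from Proposition~\ref{prop:capture};
\item $n_l$ copies of the gain from Lemma~\ref{lem:local}.
\end{enumerate}
Consider periods that start after time $3/2$. Call a solution \emph{moderate in block $l$} if $|\bar z(t_l+1)|\le1$. In that case, Lemma~\ref{lem:apriori}(iii) bounds $y$ in $X^{5/2}$ on $[t_l+\frac52,t_l+3]$. Hence $z(t_l+3)$ lies in a fixed compact set $K\subset X$. Moreover, \eqref{eq:smooth}, Gr\"onwall's inequality and Lemma~\ref{lem:apriori}(i) give
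\[
\|z(t_l+3)\|_X\le C\|z(t_l+\tfrac52)\|\le C'\|z(t_l)\| .
\]
We choose $\beta^l$ for the state $y_*^l$, this set $K$, and the number $\delta$ of Lemma~\ref{lem:local}.

Call such a period \emph{good for $y_*^i$} if $\|y_r-y_*^i\|_X\le\delta_1$ throughout. By compactness of $K$ and continuous dependence, we can fix $\delta_1\in(0,\delta]$ and $L$ such that, in these periods, a solution that is moderate in block $l$ ends stage (2) with
\begin{equation}\label{eq:stage2}
\|z\|_X\le L\|z(t_l)\|,\qquad\text{and also with }\|z\|_X\le\delta\ \text{ if }l=i .
\end{equation}
Let $\omega\ge0$ be the growth rate given by Lemma~\ref{lem:apriori}(i). Since $z\mapsto k\bar z$ is non-negative, none of $K$, $\beta^l$, $\delta_1$, $L$, $\omega$ depends on $k$ or on the $n_l$. Set $\delta_0=\min\{\delta/L,|\Omega|^{1/2}\}$. Because $\varrho<e^{-\gamma T_1}$, we can choose $n_1,\dots,n_n$ successively such that
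\[
\varrho^{n_l}\delta\le\delta_0,\qquad L\varrho^{n_l}e^{\omega t_l}\le e^{-\gamma t_{l+1}} .
\]
This fixes $T$. It remains to choose $k$.

\emph{Decay over a good period.} Let the period be good for $y_*^i$. If the solution is moderate in block $i$, then \eqref{eq:stage2} and Lemma~\ref{lem:local} give
\[
\|z(t_{i+1})\|\le\min\{\delta_0,\ e^{-\gamma t_{i+1}}\|z(0)\|\}.
\]
By induction, each later block starts with $\|z\|\le\delta_0$. The solution is then moderate there and enters stage (3) with $\|z\|_X\le\delta$. So the block reduces $\|z\|$ by the factor $L\varrho^{n_l}\le e^{-\gamma(t_{l+1}-t_l)}$. Hence
\begin{equation}\label{eq:period}
\|z(T)\|\le e^{-\gamma T}\|z(0)\| .
\end{equation}
If the solution is not moderate in block $i$, then $|\bar z(t_i)|>e^k$. By Lemma~\ref{lem:apriori}(ii), at some time in $[t_i+\frac12,t_i+1]$ we have
\[
\|z\|\le C+e^{-k/2}\|z(t_i)\|\le C'e^{-k/2}\|z(t_i)\| .
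\]
Thus $\|z(T)\|\le C'e^{\omega T-k/2}\|z(0)\|$, and \eqref{eq:period} holds again once $k$ is large.

The gain is now fixed and does not depend on the target. For a target that converges to an element of $\cE$, all but finitely many periods are good. On the others, and on parts of periods, we use Lemma~\ref{lem:apriori}(i). This proves \eqref{eq:est}. The constant $C$ depends on the target only through $\sup_t\|y_r(t)\|_X$ and the number of periods that are not good. \qed

\section{Construction of feedback operators}\label{sec:construction}

We use unique continuation in the following form \cite{Aro}: a vector-valued $U\in H^2_{\rm loc}(\Omega)$ with $|\Delta U|\le C|U|$ that vanishes on a ball vanishes identically. Apply it to $U=(e,\nu\Delta e-ae)$ or $U=(e,\Delta e)$. For $a\in X$, it follows that every non-zero solution $e\in X^4$ of
\begin{equation}\label{eq:ucp}
\nu\Delta^2e-\Delta(ae)=\sigma e\qquad\text{or}\qquad\nu\Delta^2e-a\Delta e=\sigma e
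\end{equation}
has a nowhere dense zero set.

\subsection{Pointwise control: proof of Theorem~\ref{thm:2}}
\emph{Generic data.} Let $\mathcal G$ be the set of $y_*\in X^4$ that are constant on no ball and for which the eigenvalues of $A$ on $X_0$ are simple. We show that $\mathcal G$ is residual, following Albert~\cite{Alb}. The first requirement excludes countably many proper closed subspaces. Simplicity of the first $n$ eigenvalues is an open condition. To see that it is dense, let $y_*\ne0$, and let $e_1,e_2$ be orthonormal eigenfunctions for the same eigenvalue. By unique continuation, there is $\eta\in C_c^\infty(\Omega)$ with $\int_\Omega y_*\eta\,e_1e_2\,dx\ne0$. The derivative of the form of $A$ in the direction $\eta$ is $6\int_\Omega y_*\eta\,w^2dx$. On the eigenspace it is therefore not a multiple of the inner product, and the eigenvalue splits under the perturbation $y_*+\eps\eta$. Finitely many such steps make the first $n$ eigenvalues simple.

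The map $J(y)=\nu\Delta^2y-\Delta\varphi(y)+\bar y$ from $X^4$ to $L^2$ is smooth and Fredholm of index zero. The steady states with mean $M$ form the set $\cE=J^{-1}(h+M)$. By the Sard-Smale theorem \cite{Sma}, the critical values of $J$ form a meagre set. Near its regular points $J$ is a diffeomorphism, so the image of the regular points outside $\mathcal G$ is meagre too. For $h+M$ outside these two sets, $\cE$ is discrete and contained in $\mathcal G$. By Lemma~\ref{lem:apriori}(iii) it is compact in $X$, and by the equation also in $X^4$. Hence $\cE$ is finite.

\emph{Generic points.} Choose $x_0$ outside the zero sets of
\begin{itemize}
\item the Neumann eigenfunctions, and the functions $y_*-M$ with $y_*\in\cE$;
\item the eigenfunctions of $A$ and $A^*$ with zero mean, for each $y_*\in\cE$;
\item the differences of distinct elements of $\cE$.
\end{itemize}
If $e$ is an eigenfunction of $A^*$ with zero mean, then $\Delta e$ is an eigenfunction of $A$. So the list is countable up to scalar multiples. The functions $y_*-M$ have nowhere dense zero sets because $y_*\in\mathcal G$. The same holds for the others because they solve equations of the form \eqref{eq:ucp}. The admissible points thus form a residual set. As the mean is one of the measurements, the three items give compatibility, (H1) for every $\gamma$, and (H2). Theorem~\ref{thm:1} therefore applies.

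\emph{All targets.} The $\omega$-limit set of a target with mean $M$ is a connected subset of $\cE$, so the target converges. For $t\ge3/2$, all these targets lie in one compact subset of $X$. By compactness and the energy identity, there is $\eps>0$ such that every period starting after time $3/2$ in which $E(y_r)$ drops by less than $\eps$ is good in the sense of Section~\ref{sec:end}. Since $E$ is bounded on the compact set, the number of other periods is bounded independently of the target. \qed

\begin{remark}
Suppose that $1/\nu$ is not a Neumann eigenvalue and that $(h,M)$ is small. By the implicit function theorem, $\cE$ contains a state near zero with one unstable mode for each Neumann eigenvalue in $(0,1/\nu)$. So Theorem~\ref{thm:2} covers targets with of the order of $\nu^{-d/2}$ unstable modes.
\end{remark}

\subsection{The homogeneous state}\label{sec:hom}
Let $h=0$ and $\cE=\{M\}$, where $M$ is a constant. Then $A=A^*=\nu\Delta^2-\varphi'(M)\Delta$. If the Neumann spectrum is simple, so is that of $A$ for all but countably many $\nu$. For these $\nu$, the profiles $1,\psi,\delta_{x_0}$ with generic $x_0$ satisfy (H1) for every $\gamma$. They also satisfy (H2), provided there are only countably many steady states with mean $M$. We have not verified this last property for $d\ge2$.

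For $\Omega=(0,1)$ no such proviso is needed. Take $\psi=\sqrt2\cos(\pi x)$ and $x_0=0$. A steady state solves $\nu y''=\varphi(y)+\text{const}$ and is symmetric about each critical point. If it is not constant, then $y(0)$ is its maximum or minimum and differs from $\bar y$. So (H2) holds. The eigenfunctions $\cos(j\pi x)$ do not vanish at $0$. Their eigenvalues for $j\ge1$ are distinct unless $-\varphi'(M)/(\nu\pi^2)$ is a sum of two distinct positive squares of integers. Apart from these values of $\nu$, the three profiles stabilise the homogeneous state globally at every rate.

\subsection{Comparison with constant gains}
The spectral condition of \cite{EFKR} reads
\[
\nu\|\Delta z\|^2+2\langle\cF z,z\rangle\ge(C^*+\gamma)\|z\|^2\qquad\text{for all }z\in X,
\]
with $C^*>1/\nu$, and it gives stabilisation for $\gamma>0$. If $N$ is less than the number of Neumann eigenvalues in $[0,1/\nu]$, some combination of the corresponding eigenfunctions has $\cC z=0$ and violates it. By Weyl's law, the condition needs $N\gtrsim\nu^{-d/2}$.

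In the one-dimensional example of Section~\ref{sec:hom}, with $\varphi'(M)<0$ and $\nu$ small, every constant gain fails, even a non-symmetric one. To see this, view $(m,\xi)$ as a compensator of order two for the linearised equation of $v$. The latter has the transfer function $G(s)=\sum_{j\ge2}2/(s+\sigma_j)$, where $\sigma_j$ is the eigenvalue of $\cos(j\pi x)$. The compensator has a transfer function $q_1/q_2$, where $q_2$ is its characteristic polynomial and $\deg q_1\le2$. Roots of $q_2-q_1G$ are eigenvalues of the closed loop.

If $q_1\equiv0$, then $v$ evolves freely when $m(0)=\xi(0)=0$, and the closed loop is unstable. Otherwise, let $\nu$ be so small that $G$ has six positive poles. One of the five closed intervals between them contains no zero of $q_1$. Since $G$ runs from $+\infty$ to $-\infty$ on this interval, $q_2-q_1G$ has a positive root. The time dependence of the gain in Theorem~\ref{thm:1} therefore cannot be dropped.

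\end{document}
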